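\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{tikz}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\VP}{VP}
\DeclareMathOperator{\FVP}{FVP}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Optimal Zero-Error Coding for Computing under Contraction-Perfect Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-error coding for computing over finite alphabets: the decoder has Side Information (SI) $Y$ and must compute $f(X,Y)$, while the encoder sees $X$ and $g(Y)$. Charpenay, Le Treust and Roumy showed that the optimal rate is an average of K\"orner graph entropies if, for each value of $g$, the graph that joins the source symbols sharing an SI symbol is complete. We prove the same formula, for every $f$, when these graphs are only contraction perfect. This covers all sources for which the possible values of $Y$ given $X$ form intervals, and all sources when $g$ is at most four-to-one. The condition is exact in the following sense. Fix the family of supports of $Y$ given $X$, and allow several source symbols to have the same support. Then the formula holds for all such sources and all $f,g$ if and only if our condition holds for all $g$. The main tool is a single-letter lower bound that is valid for every source. As an example, we find the optimal rate of a pentagon problem of Meng and Ramamoorthy that lies strictly between the AND and OR products.
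\end{abstract}

\section{Introduction}

In the setting of Figure~\ref{fig:setting}, the pairs $(X_t,Y_t)_{t\le n}$ are i.i.d. with distribution $P_{X,Y}$ on finite alphabets. The decoder holds $Y^n$ and must output every $f(X_t,Y_t)$, with no error at all. The encoder holds $X^n$ and the partial descriptions $g(Y_t)$. One may think of $Y_t$ as a query on the data $X_t$, of which the encoder knows only the category. We ask when the least possible transmission rate $R^*$ has a single-letter expression.

\begin{figure}[b]
\centering
\begin{tikzpicture}[>=stealth]
\node[draw,inner sep=5pt] (E) at (0,0) {Encoder};
\node[draw,inner sep=5pt] (D) at (2.8,0) {Decoder};
\node (X) at (-1.6,0) {$X^n$};
\node (O) at (5.3,0) {$(f(X_t,Y_t))_{t\le n}$};
\node (Z) at (0,-1.1) {$(g(Y_t))_{t\le n}$};
\node (Y) at (2.8,-1.1) {$Y^n$};
\draw[->] (X)--(E);
\draw[->] (E)--node[above]{$R$}(D);
\draw[->] (D)--(O);
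\draw[->] (Z)--(E);
\draw[->] (Y)--(D);
\end{tikzpicture}
\caption{The coding problem.}
\label{fig:setting}
\end{figure}

No such expression is known in general. For $g$ constant and $f(X,Y)=X$, this is the ``restricted inputs'' problem of Alon and Orlitsky \cite{AO}. Its rate is the complementary graph entropy \cite{KTRR}, which is tied to the Shannon capacity of graphs \cite{Marton,Shannon}. Two variants are solved for constant $g$. If the code must also be correct on ``unrestricted inputs'', the rate is K\"orner's graph entropy \cite{Korner,AO}. If a vanishing error probability is allowed, the rate is that of Orlitsky and Roche \cite{OR}.

The closest earlier result is due to Charpenay, Le Treust and Roumy \cite{CLR}, see also \cite{CLRdesign}. They assume ``pairwise shared side information'': for each value $z$ of $g$, any two source symbols are compatible with a common $y\in g^{-1}(z)$. They prove that, for every $f$,
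\begin{equation}
R^*=\sum_{z}P_{g(Y)}(z)\,H_\kappa(G^f_z),\label{eq:main}
\end{equation}
where $H_\kappa$ is the K\"orner entropy and $G^f_z$ joins the symbols that the encoder must separate when $g(Y)=z$. Their proof writes the $n$-shot characteristic graph in terms of OR products.

Meng and Ramamoorthy \cite{MR} showed that this product structure goes no further. For constant $g$, and a graph $G_z^f$ that is neither complete nor edgeless, the characteristic graphs are OR powers only under pairwise shared side information. In general they lie between the AND and OR powers. This sandwich gives the other known sufficient condition for \eqref{eq:main}, which restricts $f$: the two powers have the same rate when all the $G^f_z$ are perfect \cite{CKLMS,KTRR,CLRand}.

In this paper we prove \eqref{eq:main} without product structure and without any assumption on $f$. Let $F_z$ be the graph that joins the source symbols compatible with a common $y\in g^{-1}(z)$. The hypothesis of \cite{CLR} makes each $F_z$ complete. We only need each $F_z$ to be \emph{contraction perfect}, a notion of Dupont-Bouillard, Fouilhoux, Grappe and Lacroix \cite{DFGL} that includes interval, chordal and weakly chordal graphs. We then prove a matching necessity theorem. It determines the families of supports of $Y$ given $X$ for which \eqref{eq:main} holds for all $f$, all $g$ and all sources with these supports, repetitions allowed.

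Both our condition and the two earlier ones are handled by one single-letter lower bound, valid for every source. It extends Shannon's fractional packing bound \cite{Shannon,Rosenfeld,Hales} to function computation. The objects being packed are no longer source symbols, but connected sets of symbols that the decoder need not tell apart.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:general} gives the general lower bound. Section~\ref{sec:cp} contains the single-letter formula and the necessity theorem. Section~\ref{sec:example} treats an example, and the proofs are in Section~\ref{sec:proofs}.

\section{Problem statement}\label{sec:problem}

We use the model of \cite{CLR}. Logarithms are in base $2$, and $x^n=(x_1,\dots,x_n)$. The data are:
\begin{itemize}[label=-]
\item finite sets $\mathcal X,\mathcal Y,\mathcal U,\mathcal Z$ and a \emph{source}, i.e. a distribution $P_{X,Y}$ whose two marginals have full support;
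\item a function $f:\mathcal X\times\mathcal Y\to\mathcal U$ and a surjective function $g:\mathcal Y\to\mathcal Z$.
\end{itemize}
We write $Z=g(Y)$, $P_z=P_{X|Z=z}$, and
\[
A_x=\supp P_{Y|X=x},\qquad \mathcal X_z=\supp P_z .
\]

\begin{definition}[Zero-error code, optimal rate]
A zero-error code of length $n$ is a pair of maps $\phi_e:\mathcal X^n\times\mathcal Z^n\to\{0,1\}^*$ and $\phi_d:\mathcal Y^n\times\{0,1\}^*\to\mathcal U^n$, such that the image of $\phi_e$ is prefix-free and
\[
\phi_d\big(Y^n,\phi_e(X^n,Z^n)\big)=\big(f(X_t,Y_t)\big)_{t\le n}
\]
with probability one. Its rate is the expected length of $\phi_e(X^n,Z^n)$ divided by $n$. The optimal rate $R^*$ is the infimum of the limits of rates of such codes as $n\to\infty$.
\end{definition}

\section{General setting}\label{sec:general}

Graphs are finite and simple. We write $G[\mathcal S]$ for the subgraph induced by $\mathcal S$, and $\alpha(G)$ for the largest size of an independent set. A probabilistic graph is a graph with a random vertex $V$. Its chromatic entropy $H_\chi$ is the minimum of $H(c(V))$ over the colorings $c$, i.e. the maps that give different values to adjacent vertices.

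Two graphs describe the problem for each $z$. Only the second one depends on $f$.

\begin{definition}[Sharing graph $F_z$, auxiliary graph $G^f_z$]
Both graphs have vertex set $\mathcal X_z$, with distribution $P_z$. Two distinct symbols $x,x'$ are adjacent
\begin{itemize}[label=-]
\item in $F_z$, if $A_x\cap A_{x'}\cap g^{-1}(z)\neq\emptyset$;
\item in $G^f_z$, if $f(x,y)\ne f(x',y)$ for some $y$ in this intersection.
\end{itemize}
\end{definition}

\begin{definition}[Characteristic graph $G_{[n]}$]
The vertices of $G_{[n]}$ are the pairs $(x^n,z^n)$ with $x_t\in\mathcal X_{z_t}$ for all $t$, with distribution $P^n_{X,Z}$. Two vertices $(x^n,z^n)$ and $(x'^n,z'^n)$ are adjacent if $z^n=z'^n$ and
\begin{align}
&\forall t,\ x_t \text{ and } x'_t\text{ are equal or adjacent in }F_{z_t},\label{eq:adjA}\\
&\exists t,\ x_t \text{ and } x'_t\text{ are adjacent in }G^f_{z_t}.\label{eq:adjB}
\end{align}
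A set $\mathcal S$ of words $x^n$ is \emph{$z^n$-independent} if $\mathcal S\times\{z^n\}$ is an independent set of $G_{[n]}$.
\end{definition}

Conditions \eqref{eq:adjA} and \eqref{eq:adjB} say that some $y^n$ is compatible with both vertices and gives them different outputs. So this is the graph of \cite{CLR}, without its isolated vertices of probability zero. By \cite[Theorem III.4]{CLR} and the subadditivity of $H_\chi(G_{[n]})$,
\begin{equation}
R^*=\lim_{n\to\infty}\frac1nH_\chi(G_{[n]})=\inf_{n}\frac1nH_\chi(G_{[n]}).\label{eq:multi}
\end{equation}

For a graph $G$, let $\VP(G)$ be the convex hull of the indicator vectors of its independent sets. Let $\FVP(G)$ be the set of nonnegative vertex weightings in which every clique has total weight at most $1$.

\begin{definition}[K\"orner graph entropy $H_\kappa$]
For a probabilistic graph $G$,
\begin{equation}
H_\kappa(G)=\min_{W}I(W;V)=\min_{a\in\VP(G)}\mathbb E\log\frac1{a(V)},\label{eq:korner}
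\end{equation}
where $W$ ranges over the random independent sets that contain $V$. The second equality is from \cite{CKLMS}.
\end{definition}

The graph $G_{[1]}$ is the disjoint union of the $G^f_z$, so $\VP(G_{[1]})$ is the product of the $\VP(G^f_z)$. Hence
\begin{equation}
H_\kappa(G_{[1]})=\sum_zP_Z(z)H_\kappa(G^f_z).\label{eq:union}
\end{equation}

Our lower bound replaces $\VP(G^f_z)$ in \eqref{eq:korner} by a polytope that depends on both $G^f_z$ and $F_z$.

\begin{definition}[Cluster graph $\widehat G_z$]
A \emph{cluster} is a nonempty set $T\subseteq\mathcal X_z$ that is independent in $G^f_z$ and induces a connected subgraph of $F_z$. The vertices of $\widehat G_z$ are the clusters. Two distinct clusters are adjacent if they intersect or if an edge of $F_z$ joins them.
\end{definition}

Graphs of connected subgraphs with this adjacency appear in the study of packing problems, see Cameron and Hell \cite{CH}.

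\begin{definition}[Cluster entropy $H_\beta$]
Let $\mathcal K_z$ be the polytope of the vectors $a\in\mathbb R^{\mathcal X_z}$ of the form
\begin{equation}
a(x)=\sum_{T\ni x}\lambda_T,\qquad\lambda\in\FVP(\widehat G_z).\label{eq:K}
\end{equation}
The cluster entropy is
\begin{equation}
H_\beta(z)=\min_{a\in\mathcal K_z}\sum_{x\in\mathcal X_z}P_z(x)\log\frac1{a(x)}.\label{eq:beta}
\end{equation}
\end{definition}

Singletons are clusters, so $\mathcal K_z$ contains a positive vector. The minimum is thus finite and attained at a positive vector.

\begin{theorem}[Single-letter bounds]\label{th:general}
For every source and all $f,g$,
\begin{equation}
\sum_zP_Z(z)H_\beta(z)\le R^*\le\sum_zP_Z(z)H_\kappa(G^f_z).\label{eq:bounds}
\end{equation}
\end{theorem}

The upper bound is standard; the contribution is the lower bound.

\begin{remark}
For constant $g$, the lower bound is at least the Orlitsky--Roche rate, which is the minimum of $I(W;X|Y)$ over random independent sets $W\ni X$ of $G_z^f$ with $W-X-Y$ Markov. Indeed, take $a,\lambda$ optimal in \eqref{eq:beta}, and let $P_{W|X}(T|x)=\lambda_T/a(x)$ for $T\ni x$. Given $Y=y$, the possible values of $W$ form a clique of $\widehat G_z$, on which $\lambda$ sums to at most $1$. So $H(W|Y)\le\mathbb E\log(1/\lambda_W)$, which gives $I(W;X|Y)\le H_\beta(z)$.
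\end{remark}

\section{Contraction-perfect side information}\label{sec:cp}

A graph is perfect if the chromatic and clique numbers agree on each of its induced subgraphs. Contracting an edge replaces its two ends by one vertex, adjacent to all their other neighbors. A graph is \emph{contraction perfect} if it is perfect and stays so after any sequence of edge contractions. This property can be tested in polynomial time \cite{DFGL}.

\begin{definition}
The source $P_{X,Y}$ and the function $g$ have \emph{contraction-perfect side information} if
\begin{equation}
\forall z\in\mathcal Z,\quad F_z\text{ is contraction perfect}.\label{eq:hyp}
\end{equation}
\end{definition}

\begin{theorem}[Contraction-perfect side information]\label{th:main}
If $P_{X,Y}$ and $g$ satisfy \eqref{eq:hyp}, then for every $f$,
\[
R^*=\sum_{z\in\mathcal Z}P_Z(z)H_\kappa(G^f_z).
\]
More generally, this formula holds whenever, for each $z$, at least one of the graphs $\widehat G_z$ and $G^f_z$ is perfect. If $F_z$ is contraction perfect, then $\widehat G_z$ is perfect for every $f$.
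\end{theorem}

\begin{remark}
Complete graphs are contraction perfect, so Theorem~\ref{th:main} contains \cite[Theorem IV.6]{CLR}. Under \eqref{eq:hyp}, the graphs $G^f_z$ need not be perfect, and $G_{[n]}$ need not be a disjoint union of OR products of them. Section~\ref{sec:example} shows both at once.
\end{remark}

A \emph{hole} is an induced cycle of length at least $4$, and an \emph{antihole} is a hole of the complement. A graph is \emph{weakly chordal} if it has no hole and no antihole of length at least $5$.

\begin{corollary}[Explicit cases]\label{cor:cases}
Formula \eqref{eq:main} holds for every $f$ if each $z$ satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $F_z$ is weakly chordal;
\item the sets $A_x\cap g^{-1}(z)$ are intervals for some total order on $g^{-1}(z)$;
\item $|g^{-1}(z)|\le4$;
\item $|\mathcal X_z|\le5$ and $F_z$ is not the pentagon $C_5$.
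\end{enumerate}
\end{corollary}

In particular, \eqref{eq:main} holds for all $f$ and all $g$ when $\mathcal Y$ is ordered and each $A_x$ is an interval. This is the case when $Y$ is an integer-valued function of $X$ plus an independent noise whose support is an interval of integers. The same method applies to fixed-length codes, whose rate is the growth exponent of the chromatic number $\chi(G_{[n]})$.

\begin{corollary}[Fixed-length codes]\label{cor:fixed}
Under \eqref{eq:hyp}, for every $f$,
\[
\lim_{n\to\infty}\frac1n\log\chi(G_{[n]})=\max_z\log\chi^*(G^f_z),
\]
where $\chi^*$ is the fractional chromatic number.
\end{corollary}

We now turn to necessity. It is shown in \cite{CLR} that a source with full support satisfies \eqref{eq:main} for all $f$ and $g$. We determine all the families of supports that give this guarantee.

\begin{definition}[Pattern, cycle, anticycle]
The \emph{pattern} of a source is the family $\mathcal A=\{A_x: x\in\mathcal X\}$, without multiplicities. Members $(B_i)_{i\in\mathbb Z/m\mathbb Z}$ of $\mathcal A$, with $m\ge5$, form
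\begin{itemize}[label=-]
\item a \emph{cycle} of order $m$, if there are symbols $(y_i)_{i\in\mathbb Z/m\mathbb Z}$ such that $y_i\in B_j\Leftrightarrow j\in\{i,i+1\}$;
\item an \emph{anticycle} of order $m$, if there is $\mathcal Y_0\subseteq\mathcal Y$ such that $B_i\cap B_j\cap\mathcal Y_0=\emptyset\Leftrightarrow j=i\pm1$.
\end{itemize}
\end{definition}

\begin{theorem}[Necessary and sufficient condition]\label{th:iff}
Let $\mathcal A$ be a family of nonempty sets with union $\mathcal Y$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Formula \eqref{eq:main} holds for every source with pattern $\mathcal A$, on any finite alphabet $\mathcal X$, and for all $f,g$.
\item Condition \eqref{eq:hyp} holds for every source with pattern $\mathcal A$ and for all $g$.
\item $\mathcal A$ has no cycle of order at least $5$, and no anticycle of odd order at least $7$.
\end{enumerate}
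If they fail, take any support with pattern $\mathcal A$ in which each member of $\mathcal A$ equals $A_x$ for at least two symbols $x$. Then there are $f$, $g$ and a source with exactly this support such that $R^*<\sum_zP_Z(z)H_\kappa(G^f_z)$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:iff} is a statement about patterns, and it quantifies over $g$. For one given support and one given $g$, condition \eqref{eq:hyp} is not necessary. For instance, if $g$ is constant and $F_z=C_6$, every $G^f_z$ is bipartite and \eqref{eq:main} holds. We do not characterize the individual pairs of a support and a function $g$ for which \eqref{eq:main} always holds.
\end{remark}

\section{Example}\label{sec:example}

Figure~\ref{fig:example} shows the function $\tilde h$ of \cite[Table IV]{MR}. It is given there as a problem whose characteristic graphs are neither AND powers nor OR powers. We take $g$ constant with value $0$, and any source with this support and uniform $P_X$.

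\begin{figure}[t]
\centering
\begin{tabular}{c|ccccc}
$f(x,y)$ & $y=1$ & $2$ & $3$ & $4$ & $5$\\\hline
$x=1$ & $1$ & $*$ & $*$ & $*$ & $0$\\
$2$ & $0$ & $1$ & $*$ & $*$ & $*$\\
$3$ & $1$ & $0$ & $1$ & $*$ & $*$\\
$4$ & $*$ & $*$ & $0$ & $1$ & $*$\\
$5$ & $*$ & $*$ & $*$ & $0$ & $1$
\end{tabular}
\caption{A problem from \cite{MR} that satisfies \eqref{eq:hyp}. A star marks a pair of probability zero.}
\label{fig:example}
\end{figure}

The graph $G^f_0$ is the pentagon $1,2,3,4,5$, and $F_0$ is this pentagon with the chord $13$. Four pairs of symbols share no side information, so the theorem of \cite{CLR} does not apply. The pentagon is not perfect either. Comparing $G_{[n]}$ with the AND and OR powers gives only
\[
1.161\simeq\tfrac12\log5\le R^*\le\log\tfrac52\simeq1.322,
\]
where $\frac12\log5$ is the complementary graph entropy of the uniform pentagon \cite{KTRR}. Corollary~\ref{cor:cases}(d) applies, and closes the gap:
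\[
R^*=H_\kappa(G^f_0)=\log\tfrac52 .
\]
By Corollary~\ref{cor:fixed}, the fixed-length rate studied in \cite{MR} has the same value.

The lower bound can be checked by hand. The clusters are the five singletons and $T=\{1,3\}$. Both $\{\{1\},\{2\},\{3\},T\}$ and $\{\{4\},\{5\},T\}$ are cliques of $\widehat G_0$. Adding their constraints gives, for all $a\in\mathcal K_0$,
\[
\sum_xa(x)=\sum_x\lambda_{\{x\}}+2\lambda_T\le2 .
\]
By concavity of the logarithm, $H_\beta(0)\ge\log\frac52$.

If the pair $(x,y)=(3,1)$ is removed from the support and $P_X$ stays uniform, then $F_0=G^f_0=C_5$ and $R^*=\frac12\log5$. So this one pair, however unlikely, raises the rate from the AND value all the way to the OR value. The modified source also shows that $4$ cannot be replaced by $5$ in Corollary~\ref{cor:cases}(c).

\section{Proofs of Theorems \ref{th:general}, \ref{th:main} and \ref{th:iff}}\label{sec:proofs}

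\subsection{Definitions and known results}

In the OR power $G^{\vee n}$, two words are adjacent if their letters are adjacent in $G$ in some coordinate. Adding a \emph{true twin} of a vertex $v$ means adding a vertex adjacent exactly to $v$ and to the neighbors of $v$.

\begin{definition}[Expanded antihole {\cite[Definition 1.3]{DFGL}}]
An expanded antihole has vertices $u,v,q_1,\dots,q_p$, with $p\ge6$ even. Its non-adjacent pairs are exactly the pairs $q_iq_{i+1}$ for $1\le i<p$, and
\[
uq_1,\quad uq_2,\quad uq_p,\qquad vq_1,\quad vq_{p-1},\quad vq_p .
\]
\end{definition}

\begin{proposition}[Known results]\label{prop:known}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \cite[Theorem 5]{AO} For every probabilistic graph, $\frac1nH_\chi(G^{\vee n})\to H_\kappa(G)$, where $G^{\vee n}$ carries the product distribution.
\item \cite{Chvatal} If $G$ is perfect, then $\FVP(G)=\VP(G)$.
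\item \cite[Corollary 1.7]{DFGL} A graph is contraction perfect if and only if it has no hole of length at least $5$, no odd antihole and no induced expanded antihole.
\item \cite[Lemma 2.2]{DFGL} Adding a true twin preserves contraction perfection.
\item \cite{BH}, see also \cite{Zhu}. For every odd $m\ge5$, the complement of $C_m$ has Shannon capacity greater than $2$. That is, for some $d$ there are more than $2^d$ words in $(\mathbb Z/m\mathbb Z)^d$, any two of which differ by $\pm1$ in some coordinate.
\end{enumerate}
\end{proposition}

\subsection{Main proofs}

We use six lemmas, proved in Section~\ref{sec:lemmas}. The first one is the central step. It turns a one-letter constraint on $\mathcal K_z$ into a bound on the independent sets of every length.

\begin{lemma}\label{lem:tensor}
For each $z$, let $w_z:\mathcal X_z\to[0,\infty)$ satisfy
\begin{equation}
\sum_xw_z(x)a(x)\le1\qquad\text{for all }a\in\mathcal K_z.\label{eq:adm}
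\end{equation}
Then for all $n$, all $z^n$ and every $z^n$-independent set $\mathcal S$,
\[
\sum_{x^n\in\mathcal S}\ \prod_{t\le n}w_{z_t}(x_t)\le1 .
\]
\end{lemma}

\textbf{Proof of Theorem~\ref{th:general}.}
By \eqref{eq:adjB}, $G_{[n]}$ is a spanning subgraph of $G_{[1]}^{\vee n}$. The upper bound follows from \eqref{eq:multi}, Proposition~\ref{prop:known}(a) and \eqref{eq:union}.

For the lower bound, let $a_z$ attain the minimum in \eqref{eq:beta}, and let $w_z(x)=P_z(x)/a_z(x)$. For $a\in\mathcal K_z$, the function
\[
s\mapsto-\sum_xP_z(x)\ln\big((1-s)a_z(x)+s\,a(x)\big)
\]
is minimal on $[0,1)$ at $s=0$. Its derivative there, $1-\sum_xw_z(x)a(x)$, is thus nonnegative. So \eqref{eq:adm} holds.

Let $c$ be a coloring of $G_{[n]}$ and let $C=c(X^n,Z^n)$. For each color $i$, the set $\mathcal S_{i,z^n}=\{x^n:c(x^n,z^n)=i\}$ is $z^n$-independent. By Lemma~\ref{lem:tensor},
\begin{align*}
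&\mathbb E\left[\frac{P_{C|Z^n}(C|Z^n)}{\prod_ta_{Z_t}(X_t)}\right]\\
&\quad=\sum_{i,z^n}P_{C,Z^n}(i,z^n)\sum_{x^n\in\mathcal S_{i,z^n}}\prod_tw_{z_t}(x_t)\le1 .
\end{align*}
By Jensen's inequality, the logarithm of this ratio has nonpositive expectation. Therefore
\begin{align*}
H(C)\ge H(C|Z^n)&\ge\sum_{t\le n}\mathbb E\log\frac1{a_{Z_t}(X_t)}\\
&=n\sum_zP_Z(z)H_\beta(z).
\end{align*}
We conclude with \eqref{eq:multi}.\eop

The next two lemmas make the two bounds in \eqref{eq:bounds} meet.

\begin{lemma}\label{lem:poly}
If $\widehat G_z$ or $G^f_z$ is perfect, then $\mathcal K_z\subseteq\VP(G^f_z)$.
\end{lemma}

\begin{lemma}\label{lem:perfect}
If $F_z$ is contraction perfect, then $\widehat G_z$ is perfect for every $f$.
\end{lemma}

\textbf{Proof of Theorem~\ref{th:main}.}
Suppose that for each $z$ one of $\widehat G_z$, $G^f_z$ is perfect. By Lemma~\ref{lem:poly}, \eqref{eq:korner} and \eqref{eq:beta}, we have $H_\beta(z)\ge H_\kappa(G^f_z)$ for each $z$. So both inequalities in \eqref{eq:bounds} are equalities. By Lemma~\ref{lem:perfect}, this applies to every $f$ under \eqref{eq:hyp}.\eop

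Three more lemmas give the necessity theorem. Lemma~\ref{lem:obstruction} reads the failure of \eqref{eq:hyp} on the pattern. Lemma~\ref{lem:code} then builds an independent set larger than any product set on the same letters, and Lemma~\ref{lem:rate} converts it into a saving in rate.

\begin{lemma}\label{lem:obstruction}
If $F_z$ is not contraction perfect, then the pattern has a cycle of order at least $5$ with all $y_i\in g^{-1}(z)$, or an anticycle of odd order at least $7$ with $\mathcal Y_0=g^{-1}(z)$.
\end{lemma}

\begin{lemma}\label{lem:code}
Consider a support whose pattern violates (iii) in Theorem~\ref{th:iff}, and in which each member of the pattern occurs at least twice. Then there are $f,g,z,d$, a set $\mathcal X'\subseteq\mathcal X_z$ and a $(z,\dots,z)$-independent set $\mathcal S\subseteq\mathcal X'^d$ such that
\begin{equation}
|\mathcal S|>\alpha\big(G^f_z[\mathcal X']\big)^d.\label{eq:excess}
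\end{equation}
\end{lemma}

\begin{lemma}\label{lem:rate}
Fix a support, $f$ and $g$. If a $(z,\dots,z)$-independent set $\mathcal S\subseteq\mathcal X'^d$ with $\mathcal X'\subseteq\mathcal X_z$ satisfies \eqref{eq:excess}, then $R^*<H_\kappa(G_{[1]})$ for some source with this support.
\end{lemma}

\textbf{Proof of Theorem~\ref{th:iff}.}
Lemma~\ref{lem:obstruction} gives (iii)$\Rightarrow$(ii), and Theorem~\ref{th:main} gives (ii)$\Rightarrow$(i). If (iii) fails, Lemmas~\ref{lem:code} and~\ref{lem:rate} with \eqref{eq:union} give the last assertion of the theorem, so (i) fails.\eop

\textbf{Proof of Corollary~\ref{cor:cases}.}
We show in each case that $F_z$ is contraction perfect. An expanded antihole contains the antihole $u,q_2,\dots,q_p$, of length at least $6$. So Proposition~\ref{prop:known}(c) settles (a). Case (d) is a special case of (a). So is (b): an interval graph has no hole, while every antihole of length at least $5$ contains a hole.

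For (c) we use Lemma~\ref{lem:obstruction}. A cycle of order at least $5$ needs five distinct symbols $y_i$. In an anticycle of order $m\ge7$, an inclusion $B_i\cap\mathcal Y_0\subseteq B_j\cap\mathcal Y_0$ forces $\{j-1,j+1\}=\{i-1,i+1\}$, hence $i=j$. But a set of at most four elements has at most six pairwise incomparable subsets, by Sperner's theorem.\eop

\textbf{Proof of Corollary~\ref{cor:fixed}.}
By linear programming duality, there are weights $w_z\ge0$ with total $\chi^*(G^f_z)$ such that each independent set of $G^f_z$ has weight at most $1$. They satisfy \eqref{eq:adm} by Lemmas~\ref{lem:poly} and~\ref{lem:perfect}. Lemma~\ref{lem:tensor} with $z^n=(z,\dots,z)$ gives $\chi(G_{[n]})\ge\chi^*(G^f_z)^n$ for each $z$. Conversely, $\chi(G_{[n]})\le\chi(G_{[1]}^{\vee n})$, and the $n$-th root of the latter tends to $\chi^*(G_{[1]})=\max_z\chi^*(G^f_z)$ by \cite[Corollary 3.4.3]{SU}.\eop

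\subsection{Proofs of Lemmas \ref{lem:tensor}--\ref{lem:rate}}\label{sec:lemmas}

\textbf{Proof of Lemma~\ref{lem:tensor}.}
We use induction on $n$. For $n=0$ there is only the empty word, of weight $1$. Let $n\ge1$ and $z=z_n$. For a prefix $r=x^{n-1}$, write
\[
w(r)=\prod_{t<n}w_{z_t}(x_t),\qquad\mathcal S_r=\{x:(r,x)\in\mathcal S\}.
\]
By \eqref{eq:adjA} and \eqref{eq:adjB}, $\mathcal S_r$ is independent in $G^f_z$. Let $\mathcal C_r$ be the set of connected components of $F_z[\mathcal S_r]$. These are clusters, they partition $\mathcal S_r$, and they are pairwise non-adjacent in $\widehat G_z$. For each cluster $T$, define
\[
\lambda_T=\sum_{r\,:\,T\in\mathcal C_r}w(r).
\]

We claim that $\lambda\in\FVP(\widehat G_z)$. Let $\mathcal B$ be a clique of $\widehat G_z$, and let $\mathcal I=\{r:\mathcal C_r\cap\mathcal B\ne\emptyset\}$. Each $\mathcal C_r$ has at most one member in $\mathcal B$, so
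\begin{equation}
\sum_{T\in\mathcal B}\lambda_T=\sum_{r\in\mathcal I}w(r).\label{eq:clique}
\end{equation}
Suppose that two prefixes $r,r'\in\mathcal I$ satisfy \eqref{eq:adjA} and \eqref{eq:adjB} for $z^{n-1}$. Take $T\in\mathcal C_r\cap\mathcal B$ and $T'\in\mathcal C_{r'}\cap\mathcal B$. They are equal or adjacent in $\widehat G_z$, so some $x\in T$ and $x'\in T'$ are equal or adjacent in $F_z$. Then the words $(r,x)$ and $(r',x')$ of $\mathcal S$ satisfy \eqref{eq:adjA} and \eqref{eq:adjB}, a contradiction. Hence $\mathcal I$ is $z^{n-1}$-independent, and \eqref{eq:clique} is at most $1$ by induction. This proves the claim.

Let $a\in\mathcal K_z$ be the vector given by $\lambda$ in \eqref{eq:K}. Then
\begin{align*}
\sum_{x^n\in\mathcal S}\prod_{t\le n}w_{z_t}(x_t)
&=\sum_rw(r)\sum_{T\in\mathcal C_r}\sum_{x\in T}w_z(x)\\
&=\sum_xw_z(x)a(x)\le1,
\end{align*}
where the inequality is \eqref{eq:adm}.\eop

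\textbf{Proof of Lemma~\ref{lem:poly}.}
Let $a$ and $\lambda$ be as in \eqref{eq:K}. If $\widehat G_z$ is perfect, Proposition~\ref{prop:known}(b) writes $\lambda$ as a convex combination of indicator vectors of independent sets of $\widehat G_z$. Such a set consists of disjoint clusters with no edge of $F_z$, hence no edge of $G^f_z$, between them. The linear map \eqref{eq:K} sends its indicator vector to that of the union of these clusters, which is independent in $G^f_z$. So $a\in\VP(G^f_z)$.

Now suppose that $G^f_z$ is perfect, and let $K$ be one of its cliques. Each cluster meets $K$ at most once. As $K$ is also a clique of $F_z$, the clusters that meet $K$ form a clique of $\widehat G_z$. Thus
\[
\sum_{x\in K}a(x)=\sum_{T\,:\,T\cap K\ne\emptyset}\lambda_T\le1,
\]
and $a\in\FVP(G^f_z)=\VP(G^f_z)$.\eop

\textbf{Proof of Lemma~\ref{lem:perfect}.}
We add twins and then contract, as is done for sets of at most two vertices in \cite[Theorem 2.3]{DFGL}. Let $F^+$ have a vertex $(x,T)$ for each cluster $T$ and each $x\in T$. Two distinct vertices $(x,T)$ and $(x',T')$ are adjacent if $x,x'$ are equal or adjacent in $F_z$. Every $x$ lies in some cluster, so $F^+$ arises from $F_z$ by adding true twins. It is contraction perfect by Proposition~\ref{prop:known}(d).

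The sets $T^+=\{(x,T):x\in T\}$ partition the vertices of $F^+$, and each induces a connected subgraph. Two of them are joined by an edge exactly when the corresponding clusters are adjacent in $\widehat G_z$. Contracting each $T^+$ to one vertex thus gives $\widehat G_z$, which is therefore perfect.\eop

\textbf{Proof of Lemma~\ref{lem:obstruction}.}
We apply Proposition~\ref{prop:known}(c), noting that an antihole of length $5$ is a hole. An odd antihole of length at least $7$ in $F_z$ gives an anticycle with $\mathcal Y_0=g^{-1}(z)$, by definition.

In the other cases, $F_z$ contains a cycle $x_1,\dots,x_m$ with $m\ge5$, possibly with chords, whose vertices induce a triangle-free graph. This is clear for a hole of length at least $5$. In an expanded antihole, take the cycle
\[
u,\ v,\ q_2,\ q_p,\ q_1,\ q_{p-1}.
\]
Its vertices split into the independent sets $\{u,q_1,q_2\}$ and $\{v,q_{p-1},q_p\}$, so they induce no triangle.

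For each $i$ modulo $m$, choose $y_i\in A_{x_i}\cap A_{x_{i+1}}\cap g^{-1}(z)$. If $y_i$ belonged to a third set $A_{x_j}$, then $x_i,x_{i+1},x_j$ would form a triangle of $F_z$. So the sets $A_{x_i}$ form a cycle of order $m$.\eop

\textbf{Proof of Lemma~\ref{lem:code}.}
We take $\mathcal U=\mathcal X$.

\emph{Anticycles.} Given an anticycle of odd order $m\ge7$, choose $g$ and $z$ with $g^{-1}(z)=\mathcal Y_0$, and let $f(x,y)=x$. Let $\mathcal X'$ contain one symbol with support $B_i$ for each $i$, and identify this symbol with $i$. Then $F_z[\mathcal X']=G^f_z[\mathcal X']$ is the complement of $C_m$, with independence number $2$. Any two of the words in Proposition~\ref{prop:known}(e) violate \eqref{eq:adjA}, so these words form the required set $\mathcal S$.

\emph{Cycles.} Given a cycle of order $m\ge5$, choose $g$ and $z$ such that $g^{-1}(z)$ is the set of its symbols $y_i$. Let $k=\lfloor m/2\rfloor$. We first find $f$ and a set of symbols, labeled $\mathcal X'=\{0,1,\dots,2k\}$, with the following property:
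\begin{itemize}
\item[($\star$)] $G^f_z[\mathcal X']$ is the cycle $0,1,\dots,2k$, and no other edge of $F_z[\mathcal X']$ has an end in $\{2k,0,1\}$.
\end{itemize}
If $m$ is odd, take one symbol for each $B_i$, in cyclic order, and $f(x,y)=x$.

If $m$ is even, then $k\ge3$. Take one symbol for each $B_i$, and label these $2k$ symbols $0,1,2,3,5,6,\dots,2k$ in cyclic order. Let $4$ be a second symbol with $A_4=A_3$. Within $\mathcal X'$, one element $y$ of $g^{-1}(z)$ is compatible with exactly $2,3,4$, and one element $y'$ with exactly $3,4,5$. Each of the others is compatible with exactly one of the remaining cyclically consecutive pairs. Let $f$ return its first argument, except that
\[
f(4,y)=2,\qquad f(3,y')=5 .
\]
Then $y$ gives the edges $23$ and $34$ of $G^f_z[\mathcal X']$, and $y'$ gives $34$ and $45$. So $G^f_z[\mathcal X']$ is the cycle $0,1,\dots,2k$, and the only other edges of $F_z[\mathcal X']$ are $24$ and $35$. Since $2k\ge6$, ($\star$) holds.

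Under ($\star$) we have $\alpha(G^f_z[\mathcal X'])=k$. We build a set of $k^2+1$ words of length $2$, modeled on Shannon's five words for the pentagon \cite{Shannon}. The sets
\begin{gather*}
L=\{3,5,\dots,2k-1\},\qquad M=\{2,4,\dots,2k-2\},\\
I=L\setminus\{2k-1\}
\end{gather*}
are independent in $G^f_z$. Let $\mathcal S$ be the union of the disjoint sets
\begin{align*}
\mathcal S_1&=M\times\{1\},&\mathcal S_2&=\{1\}\times L,\\
\mathcal S_3&=L\times\{2k\},&\mathcal S_4&=\{2k\}\times M,\\
\mathcal S_5&=I\times I,&\mathcal S_6&=\{(0,0)\}.
\end{align*}
Two words in the same $\mathcal S_i$ violate \eqref{eq:adjB}. By ($\star$), in $F_z$,
\begin{itemize}[label=-]
\item $1$ is neither equal nor adjacent to a symbol of $L\cup\{2k\}$;
\item $2k$ is neither equal nor adjacent to a symbol of $M\cup I$;
\item $0$ is neither equal nor adjacent to a symbol of $L\cup M$.
\end{itemize}
Hence two words in different sets $\mathcal S_i,\mathcal S_j$ violate \eqref{eq:adjA}. For $(i,j)=(1,4),(2,3),(2,4),(2,5),(4,5)$ this happens in the first coordinate. For $(i,j)=(1,2),(1,3),(3,4),(1,5),(3,5)$ it happens in the second. For $j=6$, note that each other word has a letter in $L\cup M$. So $\mathcal S$ is $(z,z)$-independent, and
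\[
|\mathcal S|=4(k-1)+(k-2)^2+1=k^2+1 .
\]
This proves \eqref{eq:excess} with $d=2$.\eop

\textbf{Proof of Lemma~\ref{lem:rate}.}
The vertices and edges of $G_{[n]}$ depend only on the support, $f$ and $g$. For any distribution $\pi$ on the vertices of $G_{[1]}$, write $H_\chi(G_{[n]},\pi^n)$ and $H_\kappa(G_{[1]},\pi)$ for the entropies under $\pi$. Both are continuous in $\pi$. Indeed, the first is a minimum over finitely many partitions, and the second is a minimum of mutual informations over a fixed compact set of channels. It suffices to find $N$ and a distribution $Q$, possibly with zeros, such that
\begin{equation}
\frac1NH_\chi(G_{[N]},Q^N)<H_\kappa(G_{[1]},Q).\label{eq:goal}
\end{equation}
The same inequality then holds for some positive $\pi$ close to $Q$. The source
\[
P_{X,Y}(x,y)=\frac{\pi(x,g(y))}{|A_x\cap g^{-1}(g(y))|},\qquad y\in A_x,
\]
has the prescribed support and $P_{X,Z}=\pi$, and \eqref{eq:multi} concludes.

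Identify $\mathcal X'$ with $\mathcal X'\times\{z\}$. Let $Q$ be the empirical distribution of the $d|\mathcal S|$ letters of the words of $\mathcal S$. For $V\sim Q$ and any $W$ in \eqref{eq:korner}, $V$ lies in the independent set $W\cap\mathcal X'$. So $H(V|W)\le\log\alpha(G^f_z[\mathcal X'])$, and \eqref{eq:excess} gives
\begin{equation}
H_\kappa(G_{[1]},Q)>\rho,\quad\text{where }\rho=H(Q)-\frac1d\log|\mathcal S|.\label{eq:rho}
\end{equation}

We now achieve the rate $\rho$ by the standard covering of a type class with permuted copies of one independent set. Let $N=\ell d|\mathcal S|$ with $\ell\to\infty$, and let $\mathcal T\subseteq\mathcal X'^N$ be the set of words of type $Q$, so that $|\mathcal T|\le2^{NH(Q)}$. Let $\mathcal D$ be the set of concatenations of words of $\mathcal S$ in which each word of $\mathcal S$ is used exactly $\ell$ times. Then $\mathcal D\subseteq\mathcal T$ and
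\[
\log|\mathcal D|=\frac Nd\log|\mathcal S|-O(\log N).
\]
The set $\mathcal D$ is independent in $G_{[N]}$, as two adjacent concatenations would be adjacent on one of their blocks.

Permutations of the coordinates are automorphisms of $G_{[N]}$, and they act transitively on $\mathcal T$. Take $\lceil(1+\ln|\mathcal T|)|\mathcal T|/|\mathcal D|\rceil$ independent uniform permutations. The expected number of words of $\mathcal T$ that lie in none of the images of $\mathcal D$ is at most $1/e$. So for some choice the images cover $\mathcal T$, and $G_{[N]}[\mathcal T]$ has a coloring $c_0$ with at most $2^{N\rho+O(\log N)}$ colors.

For each $x^N\in\mathcal X'^N$, fix a word $\tilde x^N\in\mathcal T$ at minimal Hamming distance. Let $j_t=(x_t,\tilde x_t)$ if $x_t\ne\tilde x_t$, and $j_t=*$ otherwise. Define
\[
c(x^N)=\big(j^N,c_0(\tilde x^N)\big),
\]
and give a private color to every other vertex of $G_{[N]}$; those have probability zero under $Q^N$. Suppose that two adjacent words have the same $j^N$. They agree on the modified positions, both before and after modification. So their modified versions still satisfy \eqref{eq:adjA} and \eqref{eq:adjB}, and $c_0$ separates them. Hence $c$ is a coloring.

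Under $Q^N$, the expected fraction $\delta_N$ of modified positions is the expected total variation distance between $Q$ and the type of the word. It tends to $0$. With $h$ the binary entropy, subadditivity and concavity give
\[
H(J^N)\le N\big(h(\delta_N)+2\delta_N\log|\mathcal X'|\big)=o(N).
\]
Thus $H_\chi(G_{[N]},Q^N)\le N\rho+o(N)$. With \eqref{eq:rho}, this gives \eqref{eq:goal} for $\ell$ large enough.\eop

\end{document}
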